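\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\SUN}{\operatorname{SUN}}
\newcommand{\SGP}{\operatorname{SkewGP}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}

\title{A one-identity proof of conjugacy for regression, classification, preference and mixed problems with Skew Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skew Gaussian Processes (SkewGPs) are priors over functions with Unified Skew-Normal marginals. Benavoli, Azzimonti and Piga showed that they are conjugate to the product of a normal and an affine probit likelihood. Existing arguments for results of this kind either rearrange densities, or introduce latent Gaussian variables that are then conditioned and truncated. In this paper, we derive the theorem from one elementary Gaussian identity, which has the same form for the normal PDF and the normal CDF. Applying it once to each gives (i) the joint posterior at any number of test points; (ii) the marginal likelihood. The proof is self-contained. It needs no Gaussian conditioning formula, no truncated variables, no partitioned inverse and no closure property of the Skew-Normal family.
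\end{abstract}

\section{Introduction}
A Gaussian Process (GP) stays Gaussian after numeric observations with normal noise, but not after class labels or preferences. \citet[Th.~3]{benavoli2021} proved that the larger family of Skew Gaussian Processes (SkewGPs) is preserved by all three kinds of data, in any combination, and they computed the posterior parameters.

In this paper, we give a short proof of that theorem. It rests on the fact that, for a scalar $a$ and a vector $h$ that are jointly Gaussian,
\begin{equation}
\label{eq:key}
\E\big[e^{a}F(h;V)\big]=\E[e^{a}]\;F\big(\E h+\Cov(h,a);\;\Cov(h)+V\big),
\end{equation}
where $F(\cdot\,;V)$ is \emph{either} the probability density function (PDF) \emph{or} the cumulative distribution function (CDF) of $\mathcal N(0,V)$.

Take, for instance, a GP prior and a single type of data. Let $F(h;V)$ be the likelihood, and let $a$ be a linear combination of function values at the test points. The left side of \eqref{eq:key} is then the unnormalised moment generating function (MGF) of the predictive posterior. Up to a constant, the right side is a normal MGF if $F$ is the PDF, and a Skew-Normal MGF if $F$ is the CDF. The general case consists of these two steps in succession, because a SkewGP prior only contributes more rows to the CDF.

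\subsection{Likelihood models and earlier proofs}
We write $\phi_m(\cdot\,;V)$ and $\Phi_m(\cdot\,;V)$ for the PDF and CDF of the $m$-variate $\mathcal N(0,V)$, with $\phi_0=\Phi_0=1$. Let $X=(\bx_1,\dots,\bx_n)$ be the training inputs, and let $f(X)$ be the column of values of the latent function.

\paragraph{Numeric:} Observations $Y\in\reals^{m_r}$ have likelihood $\phi_{m_r}(Y-Cf(X);R)$, where $C\in\reals^{m_r\times n}$ is arbitrary and $R\succ0$.

\paragraph{Binary and preference:} Both are described by the affine probit likelihood $\Phi_{m_a}(Z+Wf(X);\Sigma)$, where $Z\in\reals^{m_a}$ and $W\in\reals^{m_a\times n}$ are arbitrary and $\Sigma\succ0$. A class label gives an entry $\pm f(\bx_i)$ of $Wf(X)$, and a preference gives an entry $f(\bx_i)-f(\bx_j)$.

\paragraph{Mixed:} The general model is the product
\begin{equation}
\label{eq:like}
L(f)=\phi_{m_r}(Y-Cf(X);R)\,\Phi_{m_a}(Z+Wf(X);\Sigma),
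\end{equation}
in which $m_r$ or $m_a$ may be zero.

\paragraph{State-of-the-art:} Two routes to conjugacy have been used.

The first works with densities. \citet{durante2019} treated parametric probit regression, and \citet{benavoli2020} introduced SkewGPs for classification. For \eqref{eq:like}, \citet{benavoli2021} solve for the posterior parameters at $X$ under each factor separately, extend each answer to a test point, and compose the two updates. The extension for the normal factor is the longest step, since it inverts a partitioned kernel matrix and cancels the resulting terms. \citet[Th.~1]{anceschi2023} obtain the mixed result for a finite parameter vector by combining a lemma on the normal factor with Durante's result.

The second route uses the \emph{selection representation}: a Skew-Normal vector is a Gaussian vector conditioned on the signs of correlated latent variables \citep{arellano2006selection}. \citet[Th.~1]{omre2018} show that selection preserves conjugacy, and apply this to normal likelihoods on a fixed grid. \citet[Lemma~1]{king2021} absorb interval observations by enlarging the latent vector. \citet{karling2024} prove finite-dimensional conjugacy for the wider skew-elliptical family from its closure properties. For GP priors, \citet{takeno2023} use latent variables for preferences, and \citet[Lemma~1]{agrell2019} uses them for numeric data with noisy inequality constraints. Agrell's matrices already have the form of those in Theorem~\ref{th:main} with $s=0$.

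The pieces of the second route can be assembled into a proof of the full theorem. One represents the prior by selection, adds latent utilities for the probit factor, exchanges truncation with conditioning on $Y$, applies the Gaussian conditioning formula, and converts back to a Skew-Normal law. This is the simplest earlier argument we know, and it is already much shorter than the original one. Our gain over it is that \eqref{eq:key}, whose proof takes a few lines, replaces all of these tools (Table~\ref{tab:routes}).

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{2.2cm}p{4.3cm}p{4.3cm}p{3.2cm}@{}}
\toprule
 & \textbf{Densities} & \textbf{Selection} & \textbf{This paper}\\
\midrule
Prior & definition & selection representation & definition\\[3pt]
Normal factor & Gaussian product formula, then solve for the parameters & Gaussian conditioning, exchanged with truncation & \eqref{eq:key} with $F=\phi$\\[3pt]
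Probit factor & merge the CDFs, then solve for the parameters & latent utilities, then selection representation in reverse & merge the CDFs, \eqref{eq:key} with $F=\Phi$\\[3pt]
Test points & partitioned inverse and closure under marginalisation & no further step & no further step\\
\bottomrule
\end{tabular}
\caption{What each proof uses.}
\label{tab:routes}
\end{table}

The identity itself is classical. It combines Gaussian convolution with the finite-dimensional form of the shift formula of \citet{cameron1944}, and its CDF case is the usual way of computing Skew-Normal MGFs \citep{azzalini1985,gupta2004,arellano2006unification}. The idea of updating the Gaussian factor while leaving the skewing factor alone is found in \citet{omre2018}, and the merging of CDFs in \citet{durante2019} and \citet{benavoli2021}. Our contribution is the reduction of the whole theorem to \eqref{eq:key}.

Section~\ref{sec:background} gives the definitions, Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusions} summarises them. The proofs are collected in Appendix~\ref{app:proofs}.

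\section{Background on Skew-Normal vectors and SkewGPs}
\label{sec:background}

\subsection{Unified Skew-Normal distribution}
The distribution $\SUN_{p,s}(\xi,\Omega,\Delta,\gamma,\Gamma)$ of \citet{arellano2006unification} has location $\xi\in\reals^p$, scale $\Omega\in\reals^{p\times p}$, skewness $\Delta\in\reals^{p\times s}$, and further parameters $\gamma\in\reals^s$ and $\Gamma\in\reals^{s\times s}$. Write $\Omega=D_\Omega\bar\Omega D_\Omega$, where $D_\Omega$ is positive diagonal and $\bar\Omega$ is a correlation matrix. We use the unstandardised skewness $\Lambda=D_\Omega\Delta$, so that $\Delta^T\bar\Omega^{-1}D_\Omega^{-1}=\Lambda^T\Omega^{-1}$. The density is then
\begin{equation}
\label{eq:sun}
\phi_p(z-\xi;\Omega)\,
\frac{\Phi_s\big(\gamma+\Lambda^T\Omega^{-1}(z-\xi);\;\Gamma-\Lambda^T\Omega^{-1}\Lambda\big)}{\Phi_s(\gamma;\Gamma)}.
\end{equation}
We call the parameters \emph{admissible} if $\Omega\succ0$ and $\Gamma-\Lambda^T\Omega^{-1}\Lambda\succ0$. This is equivalent to the condition $\left[\begin{smallmatrix}\Gamma&\Delta^T\\ \Delta&\bar\Omega\end{smallmatrix}\right]\succ0$ of \citet{benavoli2021}.

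\subsection{Weighted representation}
Let $w\ge0$ be a bounded random variable with $\E w>0$. \emph{Weighting by $w$} means replacing $\E[\,\cdot\,]$ with $\E[w\,\cdot\,]/\E w$, and we call $\E w$ the \emph{mass} of the weight. Weighting by $w_1w_2$ is the same as weighting by $w_1$ and then by $w_2$, and the successive masses multiply. Bayes' rule says that the posterior is the prior weighted by $L(f)$, and the mass is the marginal likelihood.

In this language, \eqref{eq:sun} is the law of $z\sim\mathcal N(\xi,\Omega)$ weighted by $\Phi_s(k_0;V_0)$, where
\begin{equation}
\label{eq:pair}
k_0=\gamma+\Lambda^T\Omega^{-1}(z-\xi),\qquad V_0=\Gamma-\Lambda^T\Omega^{-1}\Lambda .
\end{equation}
Before weighting, this pair satisfies
\begin{equation}
\label{eq:moments}
\E k_0=\gamma,\qquad \Cov(z,k_0)=\Lambda,\qquad \Cov(k_0)+V_0=\Gamma .
\end{equation}

\subsection{SkewGP}
Consider a function $\xi(\bx)$, a kernel $\Omega(\bx,\bx')$ and a function $\Delta(\bx)$ whose values are rows of length $s$. Following \citet{benavoli2020}, we write $f\sim\SGP_s(\xi,\Omega,\Delta,\gamma,\Gamma)$ if, for every finite set $T\subset\reals^d$,
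\[
f(T)\sim\SUN_{|T|,s}\big(\xi(T),\Omega(T,T),\Delta(T),\gamma,\Gamma\big)
\]
with admissible parameters. Evaluation at several inputs gives one row per input. As above, we put $\Lambda(\bx)=\Omega(\bx,\bx)^{1/2}\Delta(\bx)$. The case $s=0$ is a GP.

\section{Conjugacy of SkewGP from one identity}
\label{sec:main}
We take for granted the Gaussian MGF, the convolution formula for a sum of independent vectors, and the fact that an everywhere finite MGF determines the law. Gaussian vectors may have singular covariance unless we say otherwise.

\begin{proposition}
\label{prop:key}
Let $a\in\reals$ and $h\in\reals^m$ be jointly Gaussian. Then \eqref{eq:key} holds for $F=\phi_m$ and every $V\succ0$, and for $F=\Phi_m$ and every $V\succeq0$.
\end{proposition}

\subsection{Normal weights}
The PDF case gives the familiar equations of GP regression \citep[Ch.~2]{rasmussen2006}.

\begin{lemma}
\label{lem:normal}
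Let $(z,h)$ be jointly Gaussian, with $h\in\reals^m$, and let $Y\in\reals^m$ and $R\succ0$. Put
\[
r=Y-\E h,\qquad S=\Cov(h)+R,\qquad K=\Cov(z,h).
\]
The weight $\phi_m(Y-h;R)$ has mass $\phi_m(r;S)$, and it turns the law of $z$ into
\[
\mathcal N\big(\E z+KS^{-1}r,\;\Cov(z)-KS^{-1}K^T\big).
\]
\end{lemma}

\subsection{Probit weights}
The CDF case shows that the parameters of a SUN can be read from \emph{any} pair satisfying \eqref{eq:moments}.

\begin{lemma}
\label{lem:probit}
Let $(z,k)$ be jointly Gaussian, with $z\in\reals^p$, $k\in\reals^s$, $\E z=\xi$ and $\Cov(z)=\Omega\succ0$. Let $V\succ0$, and put
\[
\gamma=\E k,\qquad \Lambda=\Cov(z,k),\qquad \Gamma=\Cov(k)+V.
\]
The weight $\Phi_s(k;V)$ has mass $\Phi_s(\gamma;\Gamma)$, and it turns the law of $z$ into $\SUN_{p,s}(\xi,\Omega,D_\Omega^{-1}\Lambda,\gamma,\Gamma)$. These parameters are admissible.
\end{lemma}

Here $k$ need not be a function of $z$. Thus $z$ may consist of test values while $k$ involves training values, which is why prediction requires no separate argument.

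\subsection{Mixed likelihood}
For the probit part of \eqref{eq:like}, define
\begin{gather*}
\Lambda_p(\bx)=\begin{bmatrix}\Lambda(\bx)&\ \Omega(\bx,X)W^T\end{bmatrix},\qquad
\gamma_p=\begin{bmatrix}\gamma\\ Z+W\xi(X)\end{bmatrix},\\
\Gamma_p=\begin{bmatrix}\Gamma&\Lambda(X)^TW^T\\ W\Lambda(X)&\ W\Omega(X,X)W^T+\Sigma\end{bmatrix}.
\end{gather*}
For the normal part, define $r=Y-C\xi(X)$ and $S=C\Omega(X,X)C^T+R$.

\begin{theorem}[\citealp{benavoli2021}, Th.~3]
\label{th:main}
Under the prior $f\sim\SGP_s(\xi,\Omega,\Delta,\gamma,\Gamma)$ and the likelihood \eqref{eq:like}, the posterior of $f$ is $\SGP_{s+m_a}(\tilde\xi,\tilde\Omega,\tilde\Delta,\tilde\gamma,\tilde\Gamma)$, where $\tilde\Delta(\bx)=\tilde\Omega(\bx,\bx)^{-1/2}\tilde\Lambda(\bx)$ and
\begin{align}
\tilde\xi(\bx)&=\xi(\bx)+\Omega(\bx,X)C^TS^{-1}r,\label{eq:xi}\\
\tilde\Omega(\bx,\bx')&=\Omega(\bx,\bx')-\Omega(\bx,X)C^TS^{-1}C\,\Omega(X,\bx'),\label{eq:Omega}\\
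\tilde\Lambda(\bx)&=\Lambda_p(\bx)-\Omega(\bx,X)C^TS^{-1}C\,\Lambda_p(X),\label{eq:Lambda}\\
\tilde\gamma&=\gamma_p+\Lambda_p(X)^TC^TS^{-1}r,\label{eq:gamma}\\
\tilde\Gamma&=\Gamma_p-\Lambda_p(X)^TC^TS^{-1}C\,\Lambda_p(X).\label{eq:Gamma}
\end{align}
\end{theorem}

\begin{corollary}
\label{co:ml}
In the setting of Theorem~\ref{th:main}, the marginal likelihood equals
\[
\phi_{m_r}(r;S)\,\frac{\Phi_{s+m_a}(\tilde\gamma;\tilde\Gamma)}{\Phi_s(\gamma;\Gamma)}.
\]
\end{corollary}

The cases $m_a=0$ and $m_r=0$ are Theorems~1 and~2 of \citet{benavoli2021}. No rank condition is placed on $C$ or $W$, and training inputs may be repeated.

\paragraph{Agreement with the original formulas.}
Equations \eqref{eq:xi}--\eqref{eq:Lambda} are the original expressions with $\Lambda=D_\Omega\Delta$ substituted. The last two parameters were given in a longer form. Evaluate all functions at $X$, let $B=D_\Omega^{-1}\Lambda_p$, and let $\bar{\tilde\Omega}$ be the correlation matrix of $\tilde\Omega$. The original expressions for $\tilde\gamma$ and $\tilde\Gamma$ are
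\[
\gamma_p+B^T\bar\Omega^{-1}D_\Omega^{-1}(\tilde\xi-\xi),\qquad
\Gamma_p-B^T\bar\Omega^{-1}B+\Delta_p^T\bar{\tilde\Omega}^{-1}\Delta_p,
\]
with $\Delta_p=\bar{\tilde\Omega}D_{\tilde\Omega}D_\Omega^{-1}\bar\Omega^{-1}B$.\footnote{In the arXiv statement of their Theorem~3, the bar over $\tilde\Omega$ is missing in these two places, although it is present in their Lemma~1. It is needed. For $s=0$, $n=1$, $\xi=Y=Z=0$ and $\Omega=C=R=W=\Sigma=1$, the posterior density is proportional to $\phi_1(z;\frac12)\Phi_1(z;1)$. Since $\tilde\Omega=\tilde\Lambda=\frac12$, this forces $\tilde\Gamma=\frac32$, as in \eqref{eq:Gamma}. The formula without bars gives $\frac54$.}
Since $\bar\Omega^{-1}=D_\Omega\Omega^{-1}D_\Omega$, they equal
\[
\gamma_p+\Lambda_p^T\Omega^{-1}(\tilde\xi-\xi),\qquad
\Gamma_p-\Lambda_p^T\Omega^{-1}(\Omega-\tilde\Omega)\Omega^{-1}\Lambda_p .
\]
Inserting \eqref{eq:xi} and \eqref{eq:Omega} gives \eqref{eq:gamma} and \eqref{eq:Gamma}.

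\paragraph{Example: ordinal regression.}
An ordinal label in an interior category says that $f(\bx)$, plus $\mathcal N(0,\sigma^2)$ noise, lies between two thresholds $b<b'$ \citep{chu2005}. Its likelihood is
\[
\Phi_2\left(\begin{bmatrix}b'-f(\bx)\\ f(\bx)-b\end{bmatrix};\;\sigma^2\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\right).
\]
This has the affine probit form, but with a singular $\Sigma$. Because \eqref{eq:key} tolerates singular matrices, the same proof covers this case, as well as kernels of finite rank.

\begin{proposition}
\label{prop:singular}
If $\left[\begin{smallmatrix}\Omega&\Lambda\\ \Lambda^T&\Gamma\end{smallmatrix}\right]\succeq0$ and $\Phi_s(\gamma;\Gamma)>0$, there is a law with MGF
\[
e^{t^T\xi+\frac12t^T\Omega t}\;\Phi_s(\gamma+\Lambda^Tt;\Gamma)\big/\Phi_s(\gamma;\Gamma).
\]
Extend the SUN and SkewGP families to include these laws, parametrised by $\Lambda$. Then Theorem~\ref{th:main} and Corollary~\ref{co:ml} hold in the extended family for every $\Sigma\succeq0$, provided that the marginal likelihood is positive.
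\end{proposition}

\section{Conclusions}
\label{sec:conclusions}
We have derived the conjugacy of SkewGPs, with all posterior parameters and the marginal likelihood, from a single identity. On any finite set of inputs, a SkewGP is a Gaussian law weighted by a normal CDF, and its parameters are read from the first two moments of the function values and of the argument of that CDF. Probit data lengthen the argument, and numeric data update the moments as in GP regression. The proof relies on the Gaussian MGF, so it does not reach the heavy-tailed families that \citet{karling2024} treat by selection.

\appendix
\section{Proofs of the results}
\label{app:proofs}

\paragraph{Proof of Proposition~\ref{prop:key}}
Suppose first that $a=0$, and take $\eta\sim\mathcal N(0,V)$ independent of $h$. By the convolution formula, $x\mapsto\E F(x+h-\E h;V)$ is the continuous PDF, or the CDF, of $\eta-(h-\E h)\sim\mathcal N(0,\Cov(h)+V)$. Evaluating it at $x=\E h$ gives \eqref{eq:key}.

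For general $a$, the Gaussian MGF gives
\[
\E\big[e^{a+t^Th}\big]\big/\E[e^a]=\exp\Big(t^T\big(\E h+\Cov(h,a)\big)+\tfrac12t^T\Cov(h)\,t\Big).
\]
Hence, under the probability with density $e^a/\E[e^a]$, the vector $h$ is Gaussian with mean $\E h+\Cov(h,a)$ and unchanged covariance. Apply the case $a=0$ under that probability. \qed

\paragraph{Proof of Lemma~\ref{lem:normal}}
Use \eqref{eq:key} with $F=\phi_m$, $a=t^Tz$ and $Y-h$ in place of $h$, and expand the square:
\begin{align*}
\E\big[e^{t^Tz}\phi_m(Y-h;R)\big]
&=\E\big[e^{t^Tz}\big]\,\phi_m(r-K^Tt;S)\\
&=\phi_m(r;S)\,\E\big[e^{t^Tz}\big]\exp\big(t^TKS^{-1}r-\tfrac12t^TKS^{-1}K^Tt\big).
\end{align*}
The value at $t=0$ is the mass. Dividing by it leaves the MGF of the stated normal law. \qed

\paragraph{Proof of Lemma~\ref{lem:probit}}
The parameters are admissible because
\[
\Gamma-\Lambda^T\Omega^{-1}\Lambda=V+\Cov(k-\Lambda^T\Omega^{-1}z)\succ0.
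\]
Use \eqref{eq:key} with $F=\Phi_s$ and $a=t^Tz$:
\begin{equation}
\label{eq:mgf}
\E\big[e^{t^Tz}\Phi_s(k;V)\big]=e^{t^T\xi+\frac12t^T\Omega t}\;\Phi_s(\gamma+\Lambda^Tt;\Gamma).
\end{equation}
The value at $t=0$ is the mass. The right side depends on $(k,V)$ only through $\gamma,\Lambda,\Gamma$. By \eqref{eq:moments}, the pair $(k_0,V_0)$ therefore gives the same weighted law, and that law is \eqref{eq:sun}. \qed

\paragraph{Proof of Theorem~\ref{th:main} and Corollary~\ref{co:ml}}
Fix a finite set $T$, and let $U$ be the set of inputs that occur in $T$ or $X$. By definition, the prior law of $f(U)$ is that of $g\sim\mathcal N(\xi(U),\Omega(U,U))$ weighted by $\Phi_s(k_0;V_0)$, where $(k_0,V_0)$ is the pair \eqref{eq:pair} for $z=g$. Index the entries of $g$ by $U$, and put
\[
h=Cg(X),\qquad
k=\begin{bmatrix}k_0\\ Z+Wg(X)\end{bmatrix},\qquad
V=\begin{bmatrix}V_0&0\\0&\Sigma\end{bmatrix}.
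\]
Before any weighting, $(g,k,h)$ is jointly Gaussian, and \eqref{eq:moments} gives
\[
\E k=\gamma_p,\qquad \Cov(g,k)=\Lambda_p(U),\qquad \Cov(k)+V=\Gamma_p .
\]
By Bayes' rule, the posterior law of $f(U)$ is that of $g$ weighted by
\[
\Phi_s(k_0;V_0)\,L(g)=\phi_{m_r}(Y-h;R)\;\Phi_{s+m_a}(k;V),
\]
where the two CDFs merge because $V$ is block diagonal.

Weight by the first factor on the right. We have $\Cov(g,h)=\Omega(U,X)C^T$ and $\Cov(k,h)=\Lambda_p(X)^TC^T$. So Lemma~\ref{lem:normal}, applied to $z=(g,k)$, shows that $(g,k)$ is now Gaussian with
\begin{gather*}
\E g=\tilde\xi(U),\qquad \Cov(g)=\tilde\Omega(U,U),\\
\E k=\tilde\gamma,\qquad \Cov(g,k)=\tilde\Lambda(U),\qquad \Cov(k)+V=\tilde\Gamma .
\end{gather*}
Moreover $\tilde\Omega(U,U)\succ0$, since $g$ still has a density.

Now weight by the second factor. Lemma~\ref{lem:probit}, applied to $(g(T),k)$, shows that the posterior law of $f(T)$ is
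\[
\SUN_{|T|,s+m_a}\big(\tilde\xi(T),\tilde\Omega(T,T),\tilde\Delta(T),\tilde\gamma,\tilde\Gamma\big),
\]
with admissible parameters. As $T$ was arbitrary, this proves the theorem.

The two masses are $\phi_{m_r}(r;S)$ and $\Phi_{s+m_a}(\tilde\gamma;\tilde\Gamma)$. Dividing their product by the mass $\Phi_s(\gamma;\Gamma)$ of the prior weight proves the corollary. \qed

\paragraph{Proof of Proposition~\ref{prop:singular}}
Equation \eqref{eq:mgf} holds for all $\Omega\succeq0$ and $V\succeq0$. Take $V_0=0$, and take $(z,k_0)$ Gaussian with mean $(\xi,\gamma)$ and the given block matrix as covariance. Then \eqref{eq:moments} holds, and weighting by $\Phi_s(k_0;0)$ gives $z$ the stated MGF. (This choice is the selection representation.)

Repeat the preceding proof with this pair in place of \eqref{eq:pair} and with \eqref{eq:mgf} in place of Lemma~\ref{lem:probit}, omitting the claims of strict definiteness. The posterior block matrix is a covariance matrix plus $\operatorname{diag}(0,V)$, so it is positive semidefinite. Finally, $\Phi_{s+m_a}(\tilde\gamma;\tilde\Gamma)>0$ because it is a positive multiple of the marginal likelihood. \qed

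\end{document}
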